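\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cu}{\mathcal{C}^{\mathbf{1}}}
\newcommand{\Cf}{\mathcal{C}^{\mathrm{fix}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Self-Timed Zero-Delay Edges in Noiseless Networks and the Failure of Network Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of independent point-to-point channels in which some edges have negligible delay. If the edges are operated in a predetermined order, zero delay does not change the capacity region under any demand. We consider \emph{self-timed} operation instead: a zero-delay edge is operated as soon as the symbols needed by its encoder have arrived, and deadlock must never occur. Each edge is still used once per time slot, and no node observes arrival times. We prove that self-timed operation strictly enlarges the capacity region of a noiseless multiple-unicast network with four zero-delay edges. We then ask how much capacity a unit-delay edge needs in order to replace a noiseless $b$-bit zero-delay edge, in the worst case over networks with $m$ such edges and with all other edges unchanged. The answer is $\Theta(b+\log m)$ when $b\ge\log\log m$, and it lies between $\Omega(\log m/\log\log m)$ and $\log m+3$ when $b=1$. Hence no fixed capacity suffices to replace one-bit zero-delay edges in all networks. It also follows that the network equivalence theorem fails for self-timed codes: two channels of equal capacity need not be interchangeable.
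\end{abstract}

\section{Introduction}
Two principles reduce the study of networks of independent point-to-point channels to the study of capacitated graphs. The first is that the size of the delays does not matter, which Effros~\cite{Effros} proved for positive delays. The second is the network equivalence theorem of Koetter, Effros and M\'edard~\cite{KEM}: under unit delays, replacing a discrete memoryless channel (DMC) of positive capacity by a noiseless bit pipe of the same capacity preserves the capacity region for every demand.

Fong~\cite{Fong} considered edges whose delay is negligible, so that the output of one edge can be used to encode another in the same time slot. He proved that such edges do not enlarge the capacity region of a multicast network of independent DMCs, and proposed extending network equivalence to them. To rule out deadlock, his model operates the channels in an order chosen in advance.

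A predetermined order is sufficient to avoid deadlock, but it is not necessary. Which symbol an encoder needs first may depend on the data, and a network in which every encoder simply waits for what it needs may still always finish the slot. We call such operation \emph{self-timed}. This paper shows that both principles hold for predetermined orders and that both fail for self-timed operation.

\subsection{Two Motivating Examples}\label{secExamples}
\subsubsection{A ring} Four noiseless ternary edges form the cycle $1\to1'\to2\to2'\to1$. Nodes $1'$ and $2'$ repeat what they receive. Node~$1$ holds $(w,a_1)$ and node~$2$ holds $(w,a_2)$, where $w,a_1,a_2$ are independent and uniform on $\mathbb{Z}_3$. They transmit $x$ and $y$ respectively, where
\begin{equation}\label{eqRing}
\begin{cases} y=a_2,\quad x=a_1-y & \text{if } w=1,\\ x=a_1,\quad y=a_2-x&\text{otherwise.}\end{cases}
\end{equation}
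There is never a deadlock, although no single order of the edges serves both cases. The pair $(x,y)$ is independent of~$w$. Thus $x+y$ is the private symbol of one of the two nodes, and the symbols on the edges do not reveal which. We will see that a predetermined order cannot conceal the origin of information in this way.

\subsubsection{A hub} A hub has one edge to and one edge from each of $S$ servers. Each server holds a table. The hub queries the servers one after another, in an order known only to itself, and each query depends on the previous answers. Self-timed operation uses every edge once. To imitate it with unit delays, one can run many instances in parallel and tell each server which instance a query belongs to. This costs about $\log S$ additional bits per query. We will see that no code avoids a cost of this order.

\subsection{Main Contribution and Related Work}
The examples prescribe what the nodes compute. In a network with independent messages, a code may ignore the intended computation and use any other. Our main contribution is a converse that nevertheless applies to all codes with a predetermined order, including nonlinear codes with vanishing error and arbitrarily many rounds. It yields three results.
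\begin{enumerate}
\item Self-timed operation of four zero-delay edges strictly enlarges the capacity region of a noiseless multiple-unicast network (Theorem~\ref{thmRing}).
\item In the worst case, replacing $m$ noiseless $b$-bit zero-delay edges by unit-delay edges requires capacity $\Theta(b+\log m)$ per edge if $b\ge\log\log m$, and $\Omega(\log m/\log\log m)$ per edge if $b=1$ (Theorem~\ref{thmMain}).
\item Network equivalence fails for self-timed codes (Theorem~\ref{thmEquiv}).
\end{enumerate}
For predetermined orders, a pipelining argument shows that network equivalence does extend (Proposition~\ref{propFixed}).

Zero delay is known to help when channels are dependent~\cite{FongYeung}, and to be useless for several classes of multicast networks~\cite{Fong,FongClasses}. The standard definition of a code on a cyclic network fixes the order of transmissions~\cite{ACLY}. Harvey, Kleinberg, Nair and Wu~\cite{HKNW} used an information inequality for causal codes to exclude rates suggested by a circular code, and Blasiak and Kleinberg~\cite{BK} studied when a given code can be serialized. The circular code of~\cite{HKNW} cannot be executed, whereas ours can. Our execution model is that of Kahn~\cite{Kahn}. Loops that never deadlock are known to save gates in circuits~\cite{Rivest,Malik}, and the distinction between fixed and data-dependent communication patterns appears in multiparty communication complexity~\cite{KRU}.

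The proofs use several existing ideas. Enforcing joint entropies through network demands is due to Chan and Grant~\cite{ChanGrant}, and the conversion to multiple unicast is due to Dougherty and Zeger~\cite{DZ}. We divide a transcript among its speakers as in directed information~\cite{Massey} and use dependence balance~\cite{HW}. The hub performs pointer chasing~\cite{NW}, and the summation over scales resembles the lower bound for oblivious RAM in~\cite{LN}. Chains of conditional independence relations were used in~\cite{MM}. The new ingredients are a chain that moves an erasure pattern at arbitrarily small information cost (Lemma~\ref{lemLadder}), the inequality it implies (Lemma~\ref{lemKey}), and the tests of Section~\ref{secHub}.

\subsection{Paper Outline}
Notation is collected in Section~\ref{secNotation}, and the model and results in Section~\ref{secModel}. Section~\ref{secIneq} develops the converse method and applies it to the ring. Section~\ref{secHub} applies it to the hub. Section~\ref{secSim} proves the upper bound and the failure of network equivalence. Section~\ref{secEnd} lists open problems.

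\section{Notation}\label{secNotation}
Logarithms are to base~$2$. Entropy, mutual information and the binary entropy function are written $H$, $I$ and $h_2$. We write $X^t$ for $(X_1,\dots,X_t)$. For a triple $(A_0,A_1,A_2)$, the pair obtained by deleting $A_u$ is $A_{-u}$. Terms $o(n)$ refer to a fixed network and growing blocklength~$n$.

\section{Networks with Self-Timed Zero-Delay Edges}\label{secModel}
\begin{Definition}
A \emph{network} $\N$ is a finite directed multigraph with two kinds of edges. A \emph{pipe} of capacity $c_e\ge0$ carries $\lfloor kc_e\rfloor-\lfloor(k-1)c_e\rfloor$ bits without error in slot~$k$. A \emph{zero-delay edge} is a DMC that is used once per slot. Distinct channel uses have independent noise. There are finitely many independent uniform messages $W_i\in\{1,\dots,M_i\}$, each with a source node and a set of destinations. The network is \emph{multiple-unicast} if each message has one destination.
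\end{Definition}

The \emph{history} of a node in slot $k$ consists of its own messages and everything it received before slot~$k$.

\begin{Definition}\label{defCode}
In a \emph{self-timed code} of length $n$, the input of each pipe in each slot is a function of the history of its tail. For each zero-delay edge, the history of its tail selects a finite decision tree. An internal vertex of the tree names a zero-delay edge entering the tail, waits for its output in the current slot, and branches on that output. A leaf specifies the channel input, and the edge is operated when a leaf is reached. We require that, with probability one, every zero-delay edge is operated in every slot. After slot $n$, each destination $j$ of $W_i$ forms an estimate $\hat W_{i,j}$ from its history.
\end{Definition}

A tree cannot test whether a symbol has arrived. If each channel use is represented by a random map from inputs to outputs, then all symbols are determined by the messages and these maps, whatever the actual propagation times are. In particular, there is no timing channel.

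\begin{Definition}
A \emph{unit-delay code} is a self-timed code in which every tree is a single leaf. In a \emph{fixed-order code}, the edges are operated in a predetermined order in each slot, and each input may depend on the tail's messages and everything the tail has received so far. A tuple $R=(R_i)$ is \emph{achievable} if there are codes of lengths $n\to\infty$ with vanishing error probability and $\liminf\frac1n\log M_i\ge R_i$ for all~$i$. The closed sets of tuples achievable by unit-delay, fixed-order and self-timed codes are $\Cu(\N)$, $\Cf(\N)$ and $\C(\N)$.
\end{Definition}

Fixed-order codes are those considered in~\cite{Fong}. To compare the regions, define a \emph{schedule of load $n$} to be a finite sequence of steps, each of which sends one bit over a predetermined pipe or uses a predetermined DMC once. Each input depends on the tail's messages, its earlier receptions and common randomness. Each DMC is used at most $n$ times and each pipe at most $nc_e$ times.

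\begin{Lemma}\label{lemSchedule}
If a schedule of load $n$ produces estimates with $I(W_i;\hat W_{i,j})\ge nR_i$ for every message $i$ and each of its destinations $j$, then $R\in\Cu(\N)$.
\end{Lemma}
\begin{IEEEproof}
Let the schedule have $\tau$ steps. Divide time into frames of $n$ slots and run $L$ independent copies, with copy $l$ performing step $t$ in frame $l+t$. A frame contains each step at most once, so its transmissions fit, and they depend only on earlier frames. The total length is $(L+\tau)n$.

As in the stacking argument of~\cite{KEM}, give each message an independent random outer codebook with i.i.d.\ uniform letters, one letter per copy. Averaged over the codebooks, the copies are i.i.d., and every untransmitted codeword is independent of the estimates. Joint typicality decoding therefore succeeds as $L\to\infty$ at any rate below $nR_i$ per letter. Finally, fix the codebooks and the common randomness.
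\end{IEEEproof}

\begin{Proposition}\label{propFixed}
For every network, $\Cf(\N)=\Cu(\N)$. Hence the network equivalence theorem of~\cite{KEM} holds for fixed-order codes.
\end{Proposition}
\begin{IEEEproof}
A fixed-order code of length $n$ and error probability $\varepsilon$ is a schedule of load $n$. Fano's inequality gives $I(W_i;\hat W_{i,j})\ge(1-\varepsilon)\log M_i-1$, and Lemma~\ref{lemSchedule} applies.
\end{IEEEproof}

Self-timed codes behave differently.

\begin{Theorem}\label{thmRing}
There is a multiple-unicast network $\N$ whose zero-delay edges are four noiseless ternary edges and for which $\Cf(\N)\subsetneq\C(\N)$.
\end{Theorem}

Let $\N[c]$ be obtained from $\N$ by replacing each zero-delay edge with a pipe of capacity~$c$. Let $\Phi(m,b)$ be the infimum of those $c$ for which
\[
\C(\N)\subseteq\Cu(\N[c])
\]
holds for every network with at most $m$ zero-delay edges, each noiseless with alphabet $\{0,1\}^b$.

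\begin{Theorem}\label{thmMain}
There is an absolute constant $\gamma>0$ such that, for all sufficiently large $m$ and all integers $b\ge1$,
\begin{equation}\label{eqMain}
\gamma\min\Big\{1,\frac{b}{\log\log m}\Big\}\log m\;\le\;\Phi(m,b)\;\le\;b+\log m+2 .
\end{equation}
More precisely, there are a multiple-unicast network $\N$ in this class and a tuple $R\in\C(\N)$ such that $R\notin\Cu(\N[c])$ for every $c$ below the left side of~\eqref{eqMain}.
\end{Theorem}

\begin{Theorem}\label{thmEquiv}
For every $C\ge1$, there are a multiple-unicast network $\N$ with noiseless binary zero-delay edges and a tuple $R\in\C(\N)$ such that $R$ is no longer achievable by self-timed codes when each of these edges is replaced by a suitable zero-delay DMC of capacity~$C$. Moreover, there is a network in which replacing a single zero-delay DMC by another of equal capacity changes the region~$\C$.
\end{Theorem}

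\begin{Remark}
A network with one edge shows that $\Phi(m,b)\ge b$. Thus $\Phi(m,b)=\Theta(b+\log m)$ for $b\ge\log\log m$.
\end{Remark}
\begin{Remark}
A directed cycle of zero-delay edges is necessary for any gain. Without one, a topological order turns every self-timed code into a fixed-order code.
\end{Remark}
\begin{Remark}
The networks constructed below contain very many pipes, which $m$ does not count and which are not enlarged in $\N[c]$. Theorem~\ref{thmMain} measures the worth of the zero-delay edges in a fixed surrounding network, as network equivalence does. It does not assert that all rates grow by a large factor.
\end{Remark}

\section{An Information Inequality and the Proof of Theorem~\ref{thmRing}}\label{secIneq}
\subsection{Using Demands to Enforce Joint Entropies}
Let $\Omega$ be a uniform random element of a finite set. Let $\V$ be the set of all functions of $\Omega$, where functions inducing the same partition are identified. The set $\V$ is finite.

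A \emph{task} consists of a graph of noiseless edges called the \emph{core}, an input $A_i\in\V$ for each core node~$i$, a set of output nodes, and a target $Z\in\V$. We require that the core can run one self-timed slot without deadlock, with the trees at node $i$ selected by $A_i$, after which $Z$ is a function of the inputs and received symbols of the output nodes.

An \emph{imitation} is a sequence, indexed by $n$, of jointly distributed families $(\hat V:V\in\V)$ such that
\begin{equation}\label{eqImit}
H(\hat V_1,\dots,\hat V_k)=nH(V_1,\dots,V_k)+o(n)
\end{equation}
for all $V_1,\dots,V_k\in\V$. An imitation need not consist of independent copies of $\Omega$, or have coordinates at all.

\begin{Lemma}\label{lemEmbed}
For every task there are a multiple-unicast network $\N$, whose zero-delay edges are the core edges, and a tuple $R\in\C(\N)$ with the following property. Let $\N'$ be $\N$ or $\N[c]$, and suppose that $R\in\Cu(\N')$. Then there are an imitation and unit-delay protocols of length $n$ on the core of $\N'$, in which node $i$ starts with $\hat A_i$, such that
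\begin{equation}\label{eqTarget}
H(\hat Z\,|\,\text{inputs and received symbols of the output nodes})=o(n).
\end{equation}
\end{Lemma}
\begin{IEEEproof}
\emph{Construction.} A source holds a message $W$ of rate $H(\Omega)$. For each $V\in\V$, it has a pipe of capacity $H(V)$ to a node $[V]$ and a pipe of capacity $H(\Omega|V)$ to a node $[V]'$. We say that one node \emph{feeds} another if they are joined by a pipe whose capacity is a sufficiently large constant. Node $[A_i]$ feeds core node~$i$.

A \emph{check} of $V$ against a set $\mathcal Y$ of nodes is the following butterfly. A new source, with a new message $K$ of rate $H(V)$, feeds a mixer, and so does $[V]$. The mixer has a pipe of capacity $H(V)$ to a node that feeds two decoders. The first decoder is also fed by the source of $K$ and by $[V]'$, and demands~$W$. The second is also fed by the nodes of $\mathcal Y$, and demands~$K$.

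We check $V$ against $\{[V_1],[V_2]\}$ whenever $V$ is a function of $(V_1,V_2)$, and we check $Z$ against the output nodes. Only $W$ has several destinations. As long as it has two, say $t_1$ and $t_2$, remove their demands and attach a check of $\Omega$ against $\{t_2\}$ in which $t_1$ takes the place of $[\Omega]$. Each such \emph{reduction} lowers the number of destinations by one. Let $\N$ be the final network and $R$ the tuple of the stated rates.

\emph{Achievability.} Fix $\delta>0$. Use frames of $n$ slots, and regard $W$ as a sequence of batches, each consisting of $n'=\lfloor(1-\delta)n\rfloor$ independent copies of~$\Omega$. For each batch, the source sends $[V]$ a description of $V^{n'}$ in $\lfloor nH(V)\rfloor$ bits. It sends $[V]'$ a description of $\Omega^{n'}$ given $V^{n'}$. By source coding, all descriptions are correct with probability tending to one. If one is not, the source substitutes a fixed batch for which all are correct. The core therefore always receives consistent inputs and never deadlocks.

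The core processes a batch in $n'$ slots of one frame, and sends constants when idle. Each mixer sends the bitwise sum of the description of $V^{n'}$ and an equally long part of~$K$. The first decoder subtracts this part and recovers the batch. The second computes the description and subtracts it. Apart from the core, the network is acyclic, so $L$ batches take $L+O(1)$ frames. Letting $n\to\infty$, then $L\to\infty$, and then $\delta\to0$ gives $R\in\C(\N)$.

\emph{Converse.} Take unit-delay codes achieving $R$ on $\N'$. Let $\hat V$ and $\hat V'$ be the entire contents of the pipes into $[V]$ and $[V]'$. In any check, let $J$ be the content of the mixer's pipe, and let $Y$ be everything received by the nodes of~$\mathcal Y$. The message $K$ is independent of $(W,Y)$, and $H(J)\le nH(V)$. Fano's inequality at the second decoder gives $I(K;J|Y)\ge nH(V)-o(n)$. Hence
\begin{equation}\label{eqJ}
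H(J|K,Y)=o(n).
\end{equation}

Suppose that $H(W|J,K)=o(n)$ in a reduction. By~\eqref{eqJ}, $H(W|Y)=H(W|K,Y)=o(n)$. Also, $J$ is a function of $K$ and the symbols $Y_1$ received by $t_1$, so $H(W|Y_1)=H(W|K,Y_1)=o(n)$. Undoing the reductions in reverse order, we obtain $H(W|J,K,\hat V')=o(n)$ in every original check.

It follows that $H(J|K)\ge nH(\Omega)-nH(\Omega|V)-o(n)=nH(V)-o(n)$. Since $J$ is a function of $(\hat V,K)$ and $H(\hat V)\le nH(V)$, we get
\[
H(\hat V)=nH(V)+o(n),\qquad H(\hat V|J,K)=o(n).
\]
Together with~\eqref{eqJ}, this gives $H(\hat V|Y)=H(\hat V|K,Y)=o(n)$.

In particular, if $V=(V_1,V_2)$, then $\hat V$ and $(\hat V_1,\hat V_2)$ determine each other up to $o(n)$ bits. Induction on $k$ proves~\eqref{eqImit}. Everything that core node $i$ receives from outside the core is a function of $\hat A_i$, and the check of $Z$ proves~\eqref{eqTarget}.
\end{IEEEproof}

\subsection{Dividing a Transcript Among Its Speakers}
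Fix an imitation and $A_0,A_1,A_2\in\V$. A \emph{transcript} is a tuple $\Pi=(\Pi_1,\dots,\Pi_\tau)$, one for each $n$, with $H(\Pi)=O(n)$ and
\begin{equation}\label{eqTranscript}
\sum_t H(\Pi_t|\hat A_{u(t)},\Pi^{t-1})=o(n).
\end{equation}
Here the \emph{speaker} $u(t)\in\{0,1,2\}$ depends only on $n$ and~$t$. This is where the predetermined order enters.

For any random variables $X,X'$ and any set $\mathcal T$ of indices, the chain rule gives
\begin{equation}\label{eqChain}
\sum_{t\in\mathcal T}\big[H(\Pi_t|X,\Pi^{t-1})-H(\Pi_t|X',\Pi^{t-1})\big]\le\sum_{t\in\mathcal T}I(\Pi_t;X'|X,\Pi^{t-1})\le I(\Pi;X'|X).
\end{equation}
So in such sums the imitation of a tuple can be exchanged for the tuple of imitations at a cost of $o(n)$.

Pass to a subsequence on which $\frac1nH(\Pi,\hat V)$ converges for all $V\in\V$ and on which all the limits
\[
D_u(V)\triangleq\lim\frac1n\sum_{t:\,u(t)=u}H(\Pi_t|\hat V,\Pi^{t-1})
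\]
exist. \emph{From now on, an entropy or mutual information involving $\Pi$ and variables without hats denotes the corresponding normalized limit.} These limits satisfy Shannon's inequalities. By~\eqref{eqImit}, those not involving $\Pi$ equal the ordinary quantities on~$\V$. By~\eqref{eqTranscript}, $H(\Pi|A_0,A_1,A_2)=0$.

\begin{Lemma}\label{lemSplit}
The following hold for all $V,V',T\in\V$ and all $u$.
\begin{enumerate}
\item[(a)] $D_0(V)+D_1(V)+D_2(V)=H(\Pi|V)$.
\item[(b)] $D_u(V)-D_u(V')\le I(\Pi;V'|V)$. In particular, $D_u(V)\le D_u(V')$ if $V'$ is a function of $V$.
\item[(c)] If $I(A_u,T;A_{-u}|V)=0$, then $D_u(V)-D_u(V,T)=I(\Pi;T|V)$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Part (a) is the chain rule, and (b) follows from~\eqref{eqChain}. For (c), work at finite $n$. Put $\hat P=(\hat A_u,\hat T)$, $\hat Q=\hat A_{-u}$ and $\phi_t=I(\hat P;\hat Q|\hat V,\Pi^t)$, and let $\epsilon_t$ be the $t$-th term of~\eqref{eqTranscript}. We have
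\[
\phi_t-\phi_{t-1}=I(\hat P;\Pi_t|\hat Q,\hat V,\Pi^{t-1})-I(\hat P;\Pi_t|\hat V,\Pi^{t-1}).
\]
If $u(t)\ne u$, the first term is at most $\epsilon_t$. If $u(t)=u$, the same identity with $\hat P$ and $\hat Q$ exchanged gives $\phi_t-\phi_{t-1}\le\epsilon_t$. Summing over $t$ and using $\phi_\tau\ge0$,
\[
\sum_{t:\,u(t)\ne u}I(\hat T;\Pi_t|\hat V,\Pi^{t-1})\le\phi_0+\sum_t\epsilon_t=o(n).
\]
Thus $D_{u'}(V)=D_{u'}(V,T)$ for $u'\ne u$, and (c) follows from (a).
\end{IEEEproof}

Part (c) says that information held by one speaker alone is revealed by that speaker alone.

\subsection{Using Ladders to Move an Erasure Pattern}
Let $T$ be uniform on $\{0,1,2\}$, let $\omega$ be independent of $T$ and uniform on $[0,1)$, and let $w=\lfloor3\omega\rfloor$. Define
\[
E_u\triangleq\begin{cases}*&\text{if }w=u,\\ T&\text{otherwise.}\end{cases}
\]
The variables $E_0,E_1,E_2$ are equally distributed observations of~$T$. An imitation preserves only entropies, so we must express this symmetry through entropies.

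\begin{Lemma}\label{lemLadder}
For $u\in\{1,2\}$ and every $\eta>0$, there are finite-valued functions $U_0=E_u,\,U_1,\dots,U_k=E_0$ of $(T,\omega)$ such that
\[
\sum_{l=1}^kI(T;U_l|U_{l-1})\le\eta .
\]
For each value of $T$, they are step functions of $\omega$ with rational breakpoints.
\end{Lemma}
\begin{IEEEproof}
View each variable as a partition of the three \emph{lines} $\{t\}\times[0,1)$ into cells. The \emph{profile} $\mu$ of a cell is the vector of its lengths on the three lines. Put $\Psi(\mu)=\sum_t\mu_t\log(|\mu|/\mu_t)$, where $|\mu|=\sum_t\mu_t$. Then $H(T|U)$ is the sum of $\Psi(\mu)/3$ over the cells of~$U$.

Call $I(T;U_l|U_{l-1})$ the cost of a step. Merging cells is free. Splitting a cell into parts with profiles $\mu$ and $\mu'$ costs $[\Psi(\mu+\mu')-\Psi(\mu)-\Psi(\mu')]/3$, which is zero for proportional profiles. The partition $E_u$ has an erased cell of profile $(\frac13,\frac13,\frac13)$ and three \emph{pure} cells, each contained in one line.

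Fix an integer $\rho$, and fix $\delta\le1/(9\rho)$ such that $1/(3\delta)$ is an integer. For each line $t$, build a \emph{ladder} of cells called rungs $1,\dots,\rho-1$. Rung $l$ has length $\delta$ on line $t$ and length $l\delta/\rho$ on each other line. Take the material from the region $w\notin\{0,u\}$. There is room, since at most $3\rho\delta\le\frac13$ of each line is used. The construction only splits pure cells and merges, so it is free.

Let $\psi(z)=\Psi(1,z,z)=(1+2z)\log(1+2z)-2z\log z$. This function is continuous, increasing and concave on $[0,1]$, and $\psi(0)=0$. Two cells with the profiles of rungs $l$ and $l+1$ can exchange their portions on line $t$ by merging and splitting again. Their profiles are unchanged, and the cost is
\begin{equation}\label{eqExchange}
\frac\delta3\Big[2\psi\Big(\frac{2l+1}{2\rho}\Big)-\psi\Big(\frac{l}{\rho}\Big)-\psi\Big(\frac{l+1}{\rho}\Big)\Big].
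\end{equation}
The sum of the brackets over $0\le l<\rho$ is an alternating sum of the nonnegative, decreasing increments of~$\psi$. It is therefore at most $\psi(1/(2\rho))$.

Divide the regions $w=u$ and $w=0$ of each line into segments of length~$\delta$. On line $t$, choose a segment with $w=u$ that is still in the erased cell, and a segment with $w=0$ that is still in the pure cell. Split from the erased cell a part of profile $(\delta,\delta,\delta)$ containing the first segment, and call it rung~$\rho$. Split off the second segment and call it rung~$0$. Both splits are free. Perform the exchanges for $l=0,1,\dots,\rho-1$ and then for $l=\rho-2,\dots,0$. This swaps the two segments and restores the ladder. Merge the two end rungs back into the cells from which they were split.

After $1/\delta$ swaps, the erased cell is the region $w=0$. By~\eqref{eqExchange}, the cost so far is at most $\frac23\psi(1/(2\rho))$. Finally, split the ladders according to $T$ and merge the pieces into the pure cells. The ladders have probability at most $3\rho\delta$, so this costs at most $3\rho\delta\log3$. Choose $\rho$ large and then $\delta$ small.
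\end{IEEEproof}

Fix the two chains for $\eta=0.01$, and let $\kappa-1$ be their total number of steps. Thus $\kappa$ is an absolute constant. Since all breakpoints are rational, we henceforth take $\omega$ to be uniform on a fixed finite grid.

\subsection{Combining the Speakers}
Let $B,\Delta,T,\omega\in\V$, and let $G$ be an event of probability $p$ determined by~$B$. Suppose that $\Delta$, $T$ and $\omega$ are constant outside~$G$. Suppose also that, given any value of $B$ in $G$, the pair $(T,\omega)$ has the uniform distribution above.

\begin{Lemma}\label{lemKey}
For $u=0,1,2$, let $V_u$ be a function of $(T,w)$ that determines $E_u$ and satisfies
\begin{equation}\label{eqOwn}
I(A_u,T;A_{-u}|V_u,\Delta,B)=0 .
\end{equation}
Then every transcript satisfies
\begin{equation}\label{eqKey}
\sum_{u=0}^2I(\Pi;T|V_u,\Delta,B)\le0.55\,p+\kappa\,I(\Pi,\Delta;\omega|T,B).
\end{equation}
\end{Lemma}
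\begin{IEEEproof}
Put $\Lambda=(\Delta,B)$ and $\lambda=I(\Pi,\Delta;\omega|T,B)$. By parts (c) and (b) of Lemma~\ref{lemSplit},
\begin{equation}\label{eqK1}
I(\Pi;T|V_u,\Lambda)=D_u(V_u,\Lambda)-D_u(V_u,T,\Lambda)\le D_u(E_u,\Lambda)-D_u(T,\omega,\Lambda).
\end{equation}
Consecutive members $U,U'$ of a chain are functions of $(T,\omega)$. Hence
\[
D_u(U,\Lambda)-D_u(U',\Lambda)\le I(\Pi;U'|U,\Lambda)\le I(T,\Pi,\Delta;U'|U,B)\le I(T;U'|U,B)+\lambda .
\]
Summing along both chains gives
\begin{equation}\label{eqK2}
\sum_u\big[D_u(E_u,\Lambda)-D_u(E_0,\Lambda)\big]\le0.02\,p+(\kappa-1)\lambda .
\end{equation}
By part (a),
\begin{equation}\label{eqK3}
\sum_u\big[D_u(E_0,\Lambda)-D_u(T,\omega,\Lambda)\big]=I(\Pi;T,\omega|E_0,\Lambda)\le H(T|E_0,B)+\lambda=\frac{p\log3}{3}+\lambda .
\end{equation}
Combine \eqref{eqK1}--\eqref{eqK3}, and use $\frac13\log3<0.53$.
\end{IEEEproof}

\subsection{Applying the Inequality to the Ring}
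Consider the ring of Section~\ref{secExamples} with $\Omega=(a_1,a_2,\omega)$, inputs $A_1=(w,a_1)$ and $A_2=(w,a_2)$, and target $Z=(x,y)$. The output nodes are $1'$ and $2'$, whose inputs are constant. Let $\N$ and $R\in\C(\N)$ be given by Lemma~\ref{lemEmbed}, and suppose that $R\in\Cu(\N)$.

Let $\Pi$ list the symbols on $(1,1')$ and $(2,2')$ slot by slot. Whatever $1'$ and $2'$ send is a function of earlier entries of~$\Pi$. So $\Pi$ is a transcript, with $A_0$ constant. By~\eqref{eqTarget}, $H(Z|\Pi)=0$. Since $H(\Pi)\le2\log3=H(Z)$, we also have $H(\Pi|Z)=0$.

Let $T=x+y$, let $B$ and $\Delta$ be constant, and let $p=1$. Take $V_0=(T,w)$ and $V_u=(E_u,w)$ for $u=1,2$. By~\eqref{eqRing}, $T=a_1$ if $w=1$, and $T=a_2$ otherwise. Every value of $V_u$ leaves $a_1$ and $a_2$ independent, and either reveals $T$ or implies $T=a_u$. Thus~\eqref{eqOwn} holds.

Since $Z$ is independent of $\omega$, we have $I(\Pi;\omega|T)\le I(Z;\omega|T)=0$. Since $H(T|\Pi)=0$, the left side of~\eqref{eqKey} equals $\frac23\log3>0.55$. This is a contradiction. Hence $R\notin\Cu(\N)=\Cf(\N)$, which proves Theorem~\ref{thmRing}.

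\section{The Hub Network and the Lower Bound in Theorem~\ref{thmMain}}\label{secHub}
The argument for the ring relied on the edges having no spare capacity. We now allow a large amount of spare capacity, and apply Lemma~\ref{lemKey} once for each bit in a description of the order.

\subsection{Defining the Task}
Let $d$ be large. Put $S=2^d$, $r=\lceil2\log d\rceil$ and $q=2^r\ge d^2$. Let $\F=\{0,1\}^r$, with bitwise addition.

The $S$ servers are ordered in $d$ levels. Initially they form one group. At level $\ell$, each group is divided into pairs by a fixed rule. One fair bit per pair decides which member enters the early half of the group and which enters the late half. The halves are the groups of the next level. Let $\sigma_\ell\in\{0,1\}^{S/2}$ collect the bits of level~$\ell$, and let $\prec$ be the total order determined by $\sigma=\sigma^d$.

Server $i$ holds a uniformly random table $f_i:\F\to\F$. The hub holds $\sigma$ and uniformly random tables $h_i:(\F\cup\{*\})^S\to\F$, one for each server. All of these are independent. The queries and answers are
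\[
x_i=h_i(y^{\prec i}),\qquad y_i=f_i(x_i),
\]
where entry $j$ of $y^{\prec i}$ is $y_j$ if $j\prec i$, and $*$ otherwise. The hub is the output node, and the target is $Z=(x_i,y_i)_{i=1}^S$. The core has $\lceil r/b\rceil$ parallel $b$-bit edges in each direction between the hub and each server. It computes $Z$ in one self-timed slot.

Given $\sigma$, each value of $Z$ prescribes one entry of each table. Hence $Z$ is uniform and independent of $\sigma$, and given $(\sigma,Z)$ all other table entries remain independent and uniform.

The element $\Omega$ consists of the inputs and the finitely many independent uniform variables called \emph{fresh} below. Let $\N$ and $R\in\C(\N)$ be given by Lemma~\ref{lemEmbed}, and suppose that $R\in\Cu(\N[c])$. Let $\Pi$ list the symbols on the core edges slot by slot, followed by $\hat Z$, which we attribute to the hub. By~\eqref{eqTarget} and~\eqref{eqChain}, $\Pi$ is a transcript for every grouping of the core nodes into three speakers. We use one subsequence for all groupings. Then
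\begin{equation}\label{eqBudget}
H(Z|\Pi)=0,\qquad H(\Pi)\le2S\lceil r/b\rceil c+2Sr .
\end{equation}

\subsection{Constructing the Tests}
The tests rest on the following observation. Among three executions of a deterministic fixed-order protocol, the first symbol on which they do not all agree separates at least two of the three pairs. So the three pairs cannot be separated first by three different speakers. We construct triples for which they would have to be, unless the transcript reveals the order or unused table entries.

Fix a set $\Theta$ of $d$ nonzero elements of~$\F$. A \emph{test} is indexed by a level $\ell$, two servers $i<j$, and a shift $\theta\in\Theta$. Let $B=\sigma^{\ell-1}$. Let $G$ be the event that $i$ and $j$ are paired at level $\ell$, and let $p$ be its probability. Take $A_1=f_i$ and $A_2=f_j$, and let $A_0$ consist of the inputs of the hub and all other servers. The variables below are defined on $G$ and are constant outside~$G$.

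Let $s=1$ if $i\prec j$, and $s=2$ otherwise. The input $A_0$ determines $s$ and the query $\xi$ to the earlier server of the pair. It also determines the function $g:\F\to\F$ that maps a hypothetical answer of the earlier server to the resulting query to the later server.

Each server of the pair is assigned a \emph{decoy query}. For the earlier server, it is a fresh element of~$\F$. For the later server, it is $g(y+\theta)$, where $y$ is the true answer of the earlier server. Denote the decoy queries by $x_i',x_j'$, and put $y_i'=f_i(x_i')$ and $y_j'=f_j(x_j')$. Write
\[
\zeta=(x_i,y_i,x_j,y_j),\qquad\Gamma=(x_i',y_i',x_j',y_j').
\]

\begin{Lemma}\label{lemDecoy}
Given $\sigma$, $Z$ and all server tables, the $Sd$ decoy queries belonging to the pairs of one level are independent and uniform.
\end{Lemma}
\begin{IEEEproof}
Each server belongs to one pair at this level. Examine the servers in the order~$\prec$. The decoy queries of the earlier member of a pair are fresh. Those of a later member $k$ are values of $h_k$ at $d$ arguments determined by $\sigma$, the server tables, and the tables $h_{k'}$ with $k'\prec k$. These arguments differ from each other and from $y^{\prec k}$ in the entry of the partner of~$k$. The values are therefore independent and uniform, even given those hub tables and all previous decoy queries.
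\end{IEEEproof}

Let $T$ be a fresh element of $\{0,1,2\}$. Using fresh randomness, set $w=s$ with probability $\frac23$ and $w=0$ with probability $\frac13$, and choose $\omega$ uniformly subject to $\lfloor3\omega\rfloor=w$. Since $s$ is fair given $B$, the pair $(T,\omega)$ has the distribution required in Lemma~\ref{lemKey}. Put $\theta_w=\theta$ if $w=0$, and $\theta_w=0$ otherwise. Define $\Delta=(a,a',\alpha,\alpha',v,v',\beta,\beta')\in\F^8$ by
\begin{equation}\label{eqTable}
\begin{array}{c|c|c}
T&(x_i,x_i',y_i,y_i')&(x_j,x_j',y_j,y_j')\\\hline
0&(a,\,a',\,\alpha,\,\alpha')&(v,\,v',\,\beta,\,\beta')\\
1&(a',\,a,\,\alpha',\,\alpha+\theta_w)&(v,\,v',\,\beta+\theta,\,\beta')\\
2&(a,\,a',\,\alpha+\theta,\,\alpha')&(v',\,v,\,\beta',\,\beta+\theta_w)
\end{array}
\end{equation}
For each $(T,w)$, this is a bijection between $\Delta$ and $(\zeta,\Gamma)$. Note that $(\Delta,T)$ determines $\zeta$ without knowledge of~$w$. Finally, let
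\[
V_u\triangleq\begin{cases}(w,*)&\text{if }w=u\text{ and }T\ne u,\\(w,T)&\text{otherwise.}\end{cases}
\]
Then $V_u$ determines $E_u$.

\begin{Lemma}\label{lemRect}
Every test satisfies~\eqref{eqOwn}.
\end{Lemma}
\begin{IEEEproof}
The three inputs are independent given $B$, which settles the claim outside~$G$. On $G$, the probability of a value of $(T,w,\Delta)$ given the inputs is $\chi_0\chi_1\chi_2/(3q)$. Here the queries and answers are read from~\eqref{eqTable}, and
\begin{align*}
\chi_0&=\Pr\{w|s\}\big(\mathbf 1\{s=1,\ \xi=x_i,\ g(y_i)=x_j,\ g(y_i+\theta)=x_j'\}\\
&\hspace{5.5em}+\mathbf 1\{s=2,\ \xi=x_j,\ g(y_j)=x_i,\ g(y_j+\theta)=x_i'\}\big),\\
\chi_1&=\mathbf 1\{f_i(x_i)=y_i,\ f_i(x_i')=y_i'\},\qquad
\chi_2=\mathbf 1\{f_j(x_j)=y_j,\ f_j(x_j')=y_j'\}.
\end{align*}
The factor $\chi_u$ involves only the input $A_u$. So the inputs are independent given $(T,w,\Delta,B)$, which proves the claim when $V_u$ reveals~$T$. It remains to verify that, when $w=u$, the two factors other than $\chi_u$ are the same for both values $T\ne u$.
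\begin{itemize}
\item Let $w=0$ and $T\in\{1,2\}$. In both rows, $\chi_1$ requires $f_i(a)=\alpha+\theta$ and $f_i(a')=\alpha'$, and $\chi_2$ requires $f_j(v)=\beta+\theta$ and $f_j(v')=\beta'$.
\item Let $w=1$ and $T\in\{0,2\}$. In both rows, $\chi_0$ requires $s=1$, $\xi=a$, $g(\alpha)=v$ and $g(\alpha+\theta)=v'$, and $\chi_2$ requires $f_j(v)=\beta$ and $f_j(v')=\beta'$.
\item Let $w=2$ and $T\in\{0,1\}$. In both rows, $\chi_0$ requires $s=2$, $\xi=v$, $g(\beta)=a$ and $g(\beta+\theta)=a'$, and $\chi_1$ requires $f_i(a)=\alpha$ and $f_i(a')=\alpha'$.
\end{itemize}
In each case the conditional distribution is a function of $(A_u,T)$ times a function of $A_{-u}$.
\end{IEEEproof}

\subsection{Bounding the Information Revealed in One Test}
Call $\Delta$ \emph{regular} if $a\ne a'$ and $v\ne v'$. By Lemma~\ref{lemDecoy}, on $G$ every regular value has probability exactly $q^{-8}$ given $(T,\omega,B)$. Thus $\Delta$ is regular with conditional probability at least $1-2/q$, and $(T,\omega)$ remains uniform given a regular value. For regular $\Delta$, the pair $(x_i,x_j)$ determines~$T$. Since $H(Z|\Pi)=0$,
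\[
I(\Pi;T|V_u,\Delta,B)\ge I(Z;T|V_u,\Delta,B)\ge\Big(1-\frac2q\Big)\frac{2p}{9}.
\]
For $q\ge80$, the left side of~\eqref{eqKey} is therefore at least $0.65\,p$.

Given $(T,B)$, the variable $\Delta$ depends on $\omega$ only through $w$, and regular values carry no information about~$w$. Hence $I(\Delta;\omega|T,B)\le(2p/q)\log3\le4p/q$. Lemmas~\ref{lemKey} and~\ref{lemRect} now give
\begin{align}
\Big(\frac{1}{10\kappa}-\frac4q\Big)p&\le I(\Pi;\omega|\Delta,T,B)\notag\\
&\stackrel{\text{(a)}}{\le}I(\Pi;\omega,\Delta,T|\zeta,B)\notag\\
&\stackrel{\text{(b)}}{\le}I(\Pi;s|\zeta,B)+I(\Pi;\Gamma|s,\zeta,B)\notag\\
&\stackrel{\text{(c)}}{\le}I(\Pi;s|Z,B)+I(\Pi;\Gamma|Z,\sigma).\label{eqOneTest}
\end{align}
The steps are justified as follows.
\begin{enumerate}
\item[(a)] The variable $\zeta$ is a function of $(\Delta,T,B)$.
\item[(b)] Given $(s,\Gamma,\zeta,B)$, the triple $(\omega,\Delta,T)$ is independent of the inputs, and $H(\Pi|A_0,A_1,A_2)=0$.
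\item[(c)] If $U$ is a function of $U'$ and $I(X;U'|U)=0$, then $I(\Pi;X|U)\le I(\Pi;X|U')$. This applies to $s$, which is independent of $Z$ given~$B$. It applies to $\Gamma$ because, by Lemma~\ref{lemDecoy}, its distribution given $(Z,\sigma)$ depends only on $(\zeta,B)$.
\end{enumerate}

\subsection{Summing over Pairs, Shifts and Levels}
Subadditivity of conditional entropy gives
\begin{equation}\label{eqSuper}
\sum_{l=1}^kI(\Pi;X_l|U)\le I(\Pi;X^k|U)+\Big[\sum_{l=1}^kH(X_l|U)-H(X^k|U)\Big].
\end{equation}
Fix a level $\ell$. Given $(Z,B)$, the variables $s$ of the different pairs $i<j$ are independent and together equivalent to~$\sigma_\ell$. Hence
\begin{equation}\label{eqSumS}
\sum_{i<j}I(\Pi;s|Z,B)\le I(\Pi;\sigma_\ell|Z,\sigma^{\ell-1}).
\end{equation}

Next apply~\eqref{eqSuper} to all the variables $\Gamma$ of this level, with $U=(Z,\sigma)$. They contain $Sd$ decoy queries and $Sd$ answers, so their conditional entropies sum to at most $2Sdr$. By Lemma~\ref{lemDecoy}, the queries contribute $Sdr$ to the joint conditional entropy. Each answer contributes a further $r$ bits unless its query equals the true query or an earlier decoy query of the same server. This has probability at most $d/q$. The bracket in~\eqref{eqSuper} is therefore at most $Sd^2r/q\le Sr$, and
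\begin{equation}\label{eqSumG}
\sum_{i<j}\sum_{\theta\in\Theta}I(\Pi;\Gamma|Z,\sigma)\le H(\Pi)+Sr .
\end{equation}

The probabilities $p$ sum to $S/2$ over $i<j$. Sum~\eqref{eqOneTest} over $i<j$ and average it over the $d$ shifts. By~\eqref{eqSumS} and~\eqref{eqSumG},
\[
\frac S2\Big(\frac1{10\kappa}-\frac4q\Big)\le I(\Pi;\sigma_\ell|Z,\sigma^{\ell-1})+\frac{H(\Pi)+Sr}{d}.
\]
Summing over the $d$ levels and using the chain rule,
\[
\frac{Sd}2\Big(\frac1{10\kappa}-\frac4q\Big)\le2H(\Pi)+Sr .
\]
Since $r=o(d)$ and $q\ge d^2$, combining this with~\eqref{eqBudget} shows that, for all $d$ larger than an absolute constant,
\[
c\ge\frac{d}{100\,\kappa\,\lceil r/b\rceil}.
\]

Given a large $m$, take $d=\lfloor\frac12\log m\rfloor\ge\frac13\log m$. The core then has at most $2r\sqrt m\le m$ edges, and $\lceil r/b\rceil\le3\max\{1,(\log\log m)/b\}$. This proves the lower bound in Theorem~\ref{thmMain}, with $\gamma=1/(900\kappa)$.

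\section{Networks with Zero-Delay Erasure Channels}\label{secSim}
A \emph{$(b,p)$-erasure channel} delivers its $b$-bit input with probability $p>0$ and outputs an erasure symbol otherwise. Its capacity is $pb$. It is noiseless when $p=1$.

\subsection{Simulating Self-Timed Codes}
\begin{Lemma}\label{lemSim}
If $\N$ has at most $m$ zero-delay edges, all of them $(b,p)$-erasure channels, then $\C(\N)\subseteq\Cu(\N[c])$ for $c=p(b+\log m+2)$.
\end{Lemma}
\begin{IEEEproof}
Fix a self-timed code of length $n$ and error probability~$\varepsilon$. We simulate $L$ independent copies of it by a schedule on $\N[c]$. The erasure patterns are generated from common randomness.

To simulate a slot, first make the transmissions on the original pipes and declare all erased outputs available. Then run $m$ phases. In each phase, the tail of each unerased zero-delay edge produces one token per copy. The token is the input symbol if that symbol has not yet been sent and its tree can be completed from the outputs available before the phase. Otherwise the token is blank.

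By induction on the phases, every symbol sent equals the one in the original execution. The original execution has no deadlock. By induction on $l$, the output of the $l$-th zero-delay edge that it operates is available after phase~$l$. Hence $m$ phases suffice.

For one edge and one slot, let $\pi_l$ be the probability that the symbol is sent in phase $l$, given that it is not erased. Then $\sum_l\pi_l=1$. The entropies of the $m$ tokens, each conditioned on the erasure indicator, sum to at most
\[
p\sum_{l=1}^m\big(\pi_lb+h_2(\pi_l)\big)\le p\big(b+m\,h_2(1/m)\big)\le c .
\]
The tokens are i.i.d.\ across the copies. Compress those of each edge and phase with a fixed-length source code, using the erasure indicators as side information. For any $\delta>0$ and large $L$, this gives a schedule of load at most $(1+\delta)Ln$ in which all the source codes succeed with probability at least $1-\delta$. Independence of the messages across copies and Fano's inequality give
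\[
I(W_i^L;\hat W_{i,j}^L)\ge L\big((1-\varepsilon-\delta)\log M_i-1\big).
\]
Apply Lemma~\ref{lemSchedule}, let $\delta\to0$, and then let $n\to\infty$ and $\varepsilon\to0$.
\end{IEEEproof}

The case $p=1$ is the upper bound in~\eqref{eqMain}. This completes the proof of Theorem~\ref{thmMain}.

\subsection{Proof of Theorem~\ref{thmEquiv}}
Choose $m$ so large that Theorem~\ref{thmMain} applies and $\gamma\log m/\log\log m>2C$. Take $\N$ and $R\in\C(\N)$ from that theorem with $b=1$. Choose an integer $b'\ge\max\{C,\log m+2\}$. Let $\N'$ be obtained by replacing every zero-delay edge with a zero-delay $(b',C/b')$-erasure channel, which has capacity~$C$. By Lemma~\ref{lemSim},
\[
\C(\N')\subseteq\Cu(\N[2C]),
\]
and the right side does not contain~$R$. This proves the first assertion.

For the second, take $C=1$ and pass from $\N$ to $\N'$ one edge at a time. Each step exchanges two DMCs of capacity one, and some step removes $R$ from the capacity region.

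\section{Concluding Remarks}\label{secEnd}
Whether zero delay matters in a network of independent point-to-point channels depends on how deadlock is avoided. With a predetermined order, it never changes the capacity region, and network equivalence holds. If the only requirement is that deadlock does not occur, zero delay can enlarge the capacity region of a noiseless network, and the capacity of a channel no longer determines its value to the network.

Three questions remain open. For binary edges, the bounds on $\Phi(m,1)$ differ by a factor of order $\log\log m$. Our networks are large and our rate gaps may be small, so it would be useful to find a small example and to decide whether self-timed operation can multiply all rates of a noiseless network by an unbounded factor. Finally, Theorem~\ref{thmEquiv} leaves open which pairs of DMCs are interchangeable in every self-timed network.

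\end{document}
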